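# Handelman's hierarchy for the stable set problem on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Sun showed that the Handelman rank of a graph with $n$ nodes and stability number $\alpha$ lies between $n/\alpha$ and $n-\alpha+1$. We ask where a typical graph lies. For a random graph of fixed density the rank is $(n/\alpha)(\ln\alpha+O(1))$ in probability, and the error term is $o(1)$ for almost all $n$. We also determine the asymptotic value of the Handelman bound at every order $t\gg\log n$. For density $1/2$ and $\log n\ll t\ll n/\log n$ it is $(1.488\ldots+o(1))\,n/t$, where the constant is the first zero of a deformed exponential function. The same results hold for the Sherali–Adams hierarchy. The linear Lovász–Schrijver hierarchy is weaker by a constant factor in this range, and for almost all $n$ it needs $\Omega(n/\log n)$ more rounds to become exact.

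## 1 Introduction

In this paper we study Handelman's hierarchy of linear programming bounds for the stability number $\alpha(G)$ when $G$ is a random graph. Laurent and Sun [8] bounded the order at which this hierarchy becomes exact, and computed it for several structured classes. For odd circuits, their complements and vertex-transitive perfect graphs, it equals their general lower bound $\lceil n/\alpha(G)\rceil$. For a random graph, however, this lower bound has order $n/\log n$, while their upper bounds are $n-O(\log n)$. We show that neither has the right order of magnitude, and we find the curve along which the bounds descend to $\alpha(G)$.

### 1.1 The Handelman hierarchy

Let $G=(V,E)$ have $n$ nodes. For $A\subseteq V$ and $\theta>0$, set
$$p_{A,\theta}=\sum_{v\in A}x_v-\theta\sum_{vw\in E(G[A])}x_vx_w .$$
The maximum of $p_G:=p_{V,1}$ over $\{0,1\}^V$ is $\alpha(G)$. Write $x^I=\prod_{v\in I}x_v$. Let $H_t$ be the cone generated by the products $x^I(1-x)^J$ with $I,J$ disjoint and $|I|+|J|\le t$. The *Handelman bound* and the *Handelman rank* are
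$$p_{\rm han}^{(t)}(G)=\inf\{\lambda:\lambda-p_G\in H_t\},\qquad {\rm rk_H}(G)=\min\{t:p^{(t)}_{\rm han}(G)=\alpha(G)\}.$$
The Sherali–Adams bound ${\rm sa}^{(t)}(G)$ of [13], indexed as in [8, Section 4.1], treats the edges as constraints instead of penalties. By [8, 10], for $2\le t\le n$,
$$\max\Big\{\alpha(G),\frac nt\Big\}\le{\rm sa}^{(t)}(G)\le p^{(t)}_{\rm han}(G)\le\frac nt\,\alpha(G).\tag{1}$$

### 1.2 Earlier work on random graphs

Feige and Krauthgamer [4] analysed the Lovász–Schrijver relaxations [9] of $G(n,1/2)$. For the semidefinite operator they found the value to be roughly $\sqrt{n/2^r}$ after $r$ rounds, with exactness after $\Theta(\log n)$ rounds. De Rezende, Potechin and Risse [3] proved size lower bounds for Sherali–Adams refutations of clique formulas on random graphs. In their encoding the required cardinality is imposed by axioms and logarithmic degree suffices, so it does not govern the bounds in (1).

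For the three linear hierarchies considered here, the earlier estimates that we know come from (1) and from clique covers. They give the value $(1+o(1))n/t$ when $t$ is at most $1-\varepsilon$ times the clique number (combine [2] with [8, Section 3.1]). They leave the rank between $\Omega(n/\log n)$ and $n$.

### 1.3 Contribution of the paper

Fix $q\in(0,1)$. From now on $G$ is the random graph $G(n,1-q)$, so $q$ is the probability of a *non-edge*. Put $\kappa=2\log_{1/q}n$. Then $\alpha(G)=\kappa-O(\ln\kappa)$ with high probability.

Let $T_1<T_2<\cdots$ be the points of a Poisson process of rate one. Define
$$\Pi(c)=\mathbb P\big(T_{i+1}\le cq^{-i}\text{ for all }i\ge0\big),\qquad \Phi(c)=\frac{\Pi(c/q)}{\Pi(c)},\qquad f(z)=\sum_{l\ge0}q^{\binom l2}\frac{(-z)^l}{l!}.$$
Let $\xi$ be the least positive zero of $f$. For $q=1/2$ this is the constant $1.488\ldots$ from the enumeration of acyclic digraphs [14]. Its connection with the roots of independence polynomials of random graphs is studied in [6].

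Our results are as follows.

- For $t\gg\log n$, the Handelman and Sherali–Adams bounds are both asymptotic to $\kappa\,\Phi(\kappa t/n)$. This is asymptotic to $\xi n/t$ when $t\ll n/\log n$ (Theorem 1).
- Both hierarchies become exact at order $(1+o(1))\,n\ln\ln n/(2\log_{1/q}n)$. For almost all $n$ we locate this order to within $o(n/\log n)$ (Theorem 2).
- Laurent and Sun ask how Handelman's hierarchy is related to that of Lovász and Schrijver. On random graphs it is strictly stronger, both in value and in rank (Theorem 3).

One lower bound uses Shearer's measure from the theory of the local lemma [11, 12]. Another uses the moments of a planted stable set, as in [1]. The first upper bound averages the node deletion argument of [8, 9]. The sharp upper bound comes from a system of differential inequalities, which we analyse by Abel–Gontcharoff interpolation [5].

Section 2 collects the tools, Section 3 proves Theorems 1 and 2, and Section 4 treats the Lovász–Schrijver hierarchy.

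### 1.4 Notation

We write $\Gamma(v)$ for the set of neighbours of $v$, and $M(I)$ for the set of nodes outside $I$ with no neighbour in $I$. We let $e(S)$ be the number of edges in $S$, and $e(U,U')$ the number of adjacent pairs in $U\times U'$. The number of stable $l$-subsets of $U$ is ${\rm st}_l(U)$. Further, $x(A)=\sum_{v\in A}x_v$, $\chi^S$ is the characteristic vector of $S$, and $\mathbf 1$ is the all-ones vector.

Throughout, $n$ is large and constants may depend on $q$. "W.h.p." means with probability tending to one, and $O_P(1)$ means bounded in probability.

## 2 Preliminaries

### 2.1 Square-free polynomials and duality

We use two facts from [8, Section 2.1].

- **(H1)** A square-free polynomial in $t$ variables that is nonnegative on $\{0,1\}^t$ lies in $H_t$.
- **(H2)** The cone $H_t$ is closed under fixing a variable to $0$ or $1$. If both restrictions of a square-free polynomial $g$ at $x_v$ lie in $H_t$, then $g\in H_{t+1}$.

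A *functional of order $t$* is a linear form $L$ on the square-free polynomials of degree at most $t$, with $L(1)=1$ and $L\ge0$ on $H_t$. By linear programming duality, $p_{\rm han}^{(t)}(G)$ is the maximum of $L(p_G)$ over such $L$. Likewise, ${\rm sa}^{(t)}(G)$ is the maximum of $L(x(V))$ over those $L$ with $L(x^I)=0$ for every non-stable $I$.

The next lemma extends the bound of Park and Hong [10], which is the case $T=n$.

**Lemma 1.** *For every graph and $2\le t\le T\le n$, we have $t\,p_{\rm han}^{(t)}\le T\,p_{\rm han}^{(T)}$.*

*Proof.* Given $L$ of order $t$, put $L'(x^I)=\binom t{|I|}\binom T{|I|}^{-1}L(x^I)$ for $|I|\le t$, and $L'(x^I)=0$ otherwise. Suppose $g$ involves only the variables in a $T$-set $W$. Then $L'(g)$ is the average of $L(g|_{x_{W\setminus U}=0})$ over the $t$-subsets $U$ of $W$. Hence $L'$ has order $T$. Moreover $L'(p_G)\ge(t/T)L(p_G)$. ∎

### 2.2 Stable sets in random graphs

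Let $\mu_k=\binom nkq^{\binom k2}$, and let $k_0$ be the largest $k$ with $\mu_k\ge1$. For $k=k_0+O(1)$, Stirling's formula gives
$$q^k=\Theta(\kappa^2/n^2),\qquad \mu_{k+1}/\mu_k=\Theta(\kappa/n).\tag{2}$$
Call $n$ *generic* if
$$\exp(\ln^{3/4}n)\le\mu_{k_0}\le n\exp(-\ln^{3/4}n).$$
The generic integers have density one. Indeed, a non-generic $n$ has $|\ln\mu_k|=O(\ln^{3/4}n)$ for some $k\in\{k_0,k_0+1\}$. On an interval $[n',2n']$ only $O(1)$ such $k$ occur, and $\ln\mu_k$ increases by $\Omega(\ln n'/n')$ at each step.

We recall the standard concentration estimates. Let $W$ be a fixed set with $|W|=\Theta(n)$, and let $0.7\kappa\le k\le k_0+1$. Put $\mu=\mathbb E\,{\rm st}_k(W)$ and
$$\Delta=\sum_{i=2}^k\binom ki\binom{|W|-k}{k-i}\binom{|W|}k^{-1}q^{-\binom i2}=O\Big(\frac{\kappa^4}{n^2}+\frac1\mu\Big).$$
For the last estimate, bound the terms with $i\le0.6\kappa$ by $(k^2q^{-i/2}/|W|)^i$; the remaining terms increase geometrically to $1/\mu$. The variance of ${\rm st}_k(W)$ is at most $\Delta\mu^2$. If $X$ counts the stable members of any fixed family of $k$-subsets of $W$, Janson's inequality [7, Theorem 2.14] gives
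$$\mathbb P(X\le\mathbb EX-\delta\mu)\le\exp(-\delta^2/(2\Delta)).\tag{3}$$
The first and second moments show that w.h.p. $|\alpha(G)-k_0|\le1$, and that $\alpha(G)=k_0$ for generic $n$.

**Lemma 2.** *Each of the following holds w.h.p.*

**(P1)** *For all $I$ with $|I|\le\sqrt\kappa$, we have $\big||M(I)|-q^{|I|}n\big|\le n^{-1/3}q^{|I|}n$.*

**(P2)** *Let $t/\ln n\to\infty$ and fix $l$. Uniformly for $|U|,|U'|\le t$,*
$$e(U,U')=(1-q)|U||U'|+o(t^2),\qquad {\rm st}_l(U)=q^{\binom l2}|U|^l/l!+o(t^l).$$

**(P3)** *Fix $\varepsilon\in(0,1/4)$ and $m$, and let $k=(1-\varepsilon)\kappa+O(1)$. Every $W$ with $|W|\ge q^mn$ satisfies ${\rm st}_k(W)\ge(1-o(1))\binom{|W|}kq^{\binom k2}$. Also ${\rm st}_k(V)=(1+o(1))\mu_k$.*

**(P4)** *Let $k=k_0-2$, or let $n$ be generic and $k=k_0-1$. Let $\nu$ and $\nu_0$ be the uniform distributions on the stable $k$-sets and on all $k$-sets. For all $J,B,l$, their probabilities for the event $\{S\cap J=\emptyset,\ |S\cap B|\ge l\}$ differ by $O(\kappa^{-4})$.*

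*Proof.* Chernoff's inequality and a union bound give (P1), and the first part of (P2) with error $O(t^{3/2}\sqrt{\ln n})$. For the second part, count ordered $l$-tuples and replace their non-edge indicators by $q$ one at a time.

For (P3) we have $\Delta=n^{-2+o(1)}$, so (3) permits a union bound over $W$. The estimate for ${\rm st}_k(V)$ is Chebyshev's inequality.

In (P4) we have $\mu_k\ge n\kappa^{10}$. Apply (3) with $\delta=\kappa^{-4}$ to the $O(\kappa4^n)$ events and their complements, and apply Chebyshev's inequality to the total count. ∎

**Lemma 3.** *(i) The number of maximum stable sets is $O_P(1)\,n/\kappa$.*

*(ii) Let $\theta_*=\kappa^{-1/2}$. W.h.p. $p_{V,\theta_*}\le k_0+1$ on $\{0,1\}^V$. For generic $n$, w.h.p. only $o(n/\kappa)$ sets $S$ satisfy $|S|-\theta_*e(S)>k_0-1$.*

*Proof.* (i) Given a large constant $K$, take the least $k\ge k_0-1$ with $\mu_k\le Kn/\kappa$. By (2), $\mu_k=\Omega(K)$, so $\mathbb P(\alpha(G)<k)=O(1/K)+o(1)$. The expected number of stable sets of size at least $k$ is $O(Kn/\kappa)$. Now apply Markov's inequality.

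(ii) Let $k=k_0+O(1)$. A set $S$ with $|S|-\theta_*e(S)>k-1$ has size $k+i$ for some $i\ge0$, and spans fewer than $(i+1)\sqrt\kappa$ edges. The expected number of such sets is at most
$$\sum_{i\ge0}\mu_{k+i}\Big(\frac{(k+i)^2}q\Big)^{(i+1)\sqrt\kappa}
\le\mu_kQ\sum_{i\ge0}(nq^kQ)^i\,q^{\binom i2}e^{2i(i+1)\sqrt\kappa/k}=O(\mu_kQ),$$
where $Q=(k^2/q)^{\sqrt\kappa}=\exp(O(\sqrt\kappa\ln\kappa))$. Take $k=k_0+2$ and $k=k_0$, respectively. ∎

### 2.3 An interpolation inequality

Fix $m\ge2$ and $c>0$, and put $c_a=cq^{-a}$. All functions in this subsection are defined on $[0,c_{m-1}]$. Let $R_m$ be a positive $C^1$ function such that $h:=-R_m'/R_m$ takes values in $[1/2,2]$. Define
$$R_a(s)=\int_s^{c_a}R_{a+1}(y)\,dy\quad(0\le a<m),\qquad \Psi=\frac{R_1(0)}{R_0(0)}.$$
For $a<m$ we then have $R_a'=-R_{a+1}$, $R_a(c_a)=0$, and $R_a>0$ on $[0,c_a)$. We need two choices of $R_m$.

*The Poisson case: $R_m(s)=e^{-s}$.* Let $\Pi_l$ be defined like $\Pi$ but with only the conditions $i<l$, so that $\Pi_l=1$ for $l\le0$. The density of $(T_1,\ldots,T_l)$ is $e^{-y_l}$ on $0<y_1<\cdots<y_l$. Hence $R_a(0)=\Pi_{m-a}(c_a)$, and
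$$R_0(s)=\sum_{l\ge0}\frac{(-s)^l}{l!}\Pi_{m-l}(c_l).\tag{4}$$
In this case write $\Phi_m(c)$ for $\Psi$. The series $\sum_i\mathbb P(T_{i+1}>c_i)$ converges locally uniformly in $c$. Therefore $\Pi$ is continuous and, by Harris's inequality, positive. It follows that $\Phi_m(c)\to\Phi(c)$ as $m\to\infty$. Also $\Phi(c)\to1$ as $c\to\infty$.

*The binomial case: $R_m(s)=(1-s/b)^{b-m}$, with $b$ a large integer.* Write $\Phi_{m,b}(c)$ for $\Psi$. For fixed $c$ it tends to $\Phi_m(c)$ as $b\to\infty$.

After multiplication by $b(b-1)\cdots(b-m+1)/b^m$, the numbers $R_0(0)$ and $R_1(0)$ are probabilities concerning $b$ and $b-1$ uniform points in $[0,b]$, respectively. The first is the probability that $[0,c_a]$ contains more than $a$ points for every $a<m$. A union bound therefore gives
$$\Phi_{m,b}(c)\le1+(1+o(1))e^{-c}\qquad\text{if }c\to\infty,\ c=O(\ln b).\tag{5}$$

**Lemma 4.** *Let $F_0,\ldots,F_m$ be nonnegative $C^1$ functions, and let $e_0,\ldots,e_m$ be nonnegative functions with*
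$$|F_a'+F_{a+1}|\le e_a\ \text{ on }[0,c_a]\quad(a<m),\qquad F_m'+hF_m\ge-e_m .$$
*Then, with $C_m$ depending only on $m$,*
$$F_1(0)\le\Psi F_0(0)+\Psi\int e_0+C_m(1+c\Psi)\sum_{a=1}^m\int s^{a-1}e_a(s)\,ds .$$

*Proof.* Put $K_0=\Psi$ and $K_1(s)=\Psi\min\{s,c_0\}-1$, and define
$$K_{a+1}(s)=\int_0^{\min\{s,c_a\}}K_a\quad(1\le a\le m-2),\qquad K_m(s)=\frac1{R_m(s)}\int_0^sK_{m-1}R_m .$$
Integrating the derivatives of the products $K_aF_a$ and summing gives
$$\begin{aligned}
F_1(0)-\Psi F_0(0)&+\sum_{a<m}K_a(c_a)F_a(c_a)+K_m(c_{m-1})F_m(c_{m-1})\\
&=\sum_{a<m}\int_0^{c_a}K_a(F_a'+F_{a+1})+\int_0^{c_{m-1}}K_m(F_m'+hF_m).
\end{aligned}\tag{6}$$
This identity holds for arbitrary $C^1$ functions. Taking $F_a=R_a$ shows that $K_m(c_{m-1})=0$.

The function $K_1$ is negative near zero and changes sign at most once. Integration from zero preserves this property, so it holds for $K_1,\ldots,K_{m-1}$. Thus $R_mK_m$ first decreases and then increases to zero, and so $K_m\le0$.

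Suppose that $K_a(c_a)<0$ for some $1\le a<m$. Then $K_a\le0$ on $[0,c_a]$, so $K_{a+1},\ldots,K_m$ are negative at all positive arguments. This contradicts $K_m(c_{m-1})=0$. Hence $K_a(c_a)\ge0$ for all $a<m$, and (6) yields
$$F_1(0)-\Psi F_0(0)\le\sum_{a=0}^m\int|K_a|e_a.$$

For $1\le a<m$ we have $|K_a(s)|\le(1+c\Psi)s^{a-1}$. The same bound holds for $K_m$ up to a factor $C_m$. For $s\le1$ this follows from its definition and $h\le2$. For $s\ge1$, use $R_m(s)K_m(s)=-\int_s^{c_{m-1}}K_{m-1}R_m$ and $h\ge1/2$. ∎

## 3 The Handelman hierarchy for random graphs

**Theorem 1.** *Let $t=t(n)\le n$ satisfy $t/\ln n\to\infty$. W.h.p. both ${\rm sa}^{(t)}(G)$ and $p^{(t)}_{\rm han}(G)$ equal*
$$(1+o(1))\,\kappa\,\Phi(\kappa t/n).$$
*The function $c\Phi(c)$ is nondecreasing and tends to $\xi$ as $c\to0$. Thus both bounds equal $(\xi+o(1))n/t$ if also $t=o(n/\ln n)$.*

**Theorem 2.** *We have*
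$${\rm rk_H}(G)=\frac n\kappa\big(\ln\kappa+O_P(1)\big).$$
*For generic $n$, w.h.p. ${\rm rk_H}(G)=\frac n\kappa(\ln\kappa+o(1))$. Both statements also hold for the least $t$ with ${\rm sa}^{(t)}(G)=\alpha(G)$.*

In these formulas $\kappa$ may be replaced by $\alpha(G)$. We prove the lower bounds first, then two upper bounds, and finally the theorems.

### 3.1 Lower bounds

**Proposition 1.** *The following hold w.h.p.*

*(i) If $t/\ln n\to\infty$ and $z$ is a constant with $f>0$ on $[0,z]$, then ${\rm sa}^{(t)}(G)\ge zn/t$.*

*(ii) If $\kappa t/n\to c\in(0,\infty)$, then ${\rm sa}^{(t)}(G)\ge(1-o(1))\kappa\Phi(c)$.*

*(iii) Let $t=\lfloor\frac n\kappa(\ln\kappa-d)\rfloor$ with $d$ constant. Then ${\rm sa}^{(t)}(G)>\alpha(G)$ if $d>\ln3$, and also if $d>0$ and $n$ is generic.*

*Proof.* Each linear form below vanishes on non-stable monomials. It therefore suffices to check nonnegativity on $x^I(1-x)^J$ with $I$ stable and $|J|\le t$. Put $U=J\cap M(I)$.

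(i) Let $L(x^I)=(z/t)^{|I|}$ for stable $I$. By (P2) and the bound ${\rm st}_l(U)\le t^l/l!$,
$$(t/z)^{|I|}L\big(x^I(1-x)^J\big)=\sum_l(-z/t)^l\,{\rm st}_l(U)=f(z|U|/t)+o(1)>0.$$

(ii) Fix $m\ge2$ and a small $\varepsilon>0$, and put $k=\lfloor(1-\varepsilon)\kappa\rfloor$. In the Poisson case there are constants $d_a$, zero for $a\ge m$, such that
$$R_a(s)=e^{-s}+\sum_{l\ge0}d_{a+l}\frac{(-s)^l}{l!}.$$
Put $w_a=(k/n)^aq^{-\binom a2}$. For stable $I$ define
$$\Lambda(x^I)=\mu_k^{-1}\,\#\{\text{stable $k$-sets containing }I\}+d_{|I|}w_{|I|}.$$
If $|I|\ge m$, then $\Lambda(x^I(1-x)^J)$ is a normalized count of stable sets, so it is nonnegative.

Let $|I|=a<m$, and put $s=k|U|/(q^an)$, so that $s\le(1-\varepsilon+o(1))c_a$. Then
$$\Lambda\big(x^I(1-x)^J\big)=\mu_k^{-1}{\rm st}_{k-a}(M(I)\setminus U)+\sum_l(-1)^ld_{a+l}w_{a+l}\,{\rm st}_l(U).$$
By (P1), $|M(I)\setminus U|=q^an(1-s/k+O(n^{-1/3}))$. By (P3), the first term is therefore at least $(1-o(1))w_ae^{-s}$. By (P2), the second is $w_a(R_a(s)-e^{-s}+o(1))$. Their sum is at least $w_a(R_a(s)-o(1))>0$.

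Finally, $\Lambda(1)=R_0(0)+o(1)$ and $\Lambda(x(V))=k(R_1(0)+o(1))$. Normalizing gives ${\rm sa}^{(t)}(G)\ge(1-o(1))k\Phi_m(c)$. Let $m\to\infty$ and $\varepsilon\to0$.

(iii) Take $k$ and $\nu$ as in (P4), with $k=k_0-2$ for the first claim and $k=k_0-1$ for the second. For $|J|\le(n/\kappa)\ln\kappa$, property (P4) gives
$$\nu(S\cap J=\emptyset)=(1+o(1))e^{-\kappa|J|/n}.\tag{7}$$
Let $\pi$ be the minimum of the left side over $|J|\le t$, and set
$$\Lambda(g)=\mathbb E_\nu\,g(\chi^S)-\pi g(0).\tag{8}$$
This form is nonnegative on $H_t$. After normalization its value is $k/(1-\pi)\ge k+k\pi=k+e^d+o(1)$. In the two cases we have $\alpha(G)\le k+3$ and $\alpha(G)=k+1$, respectively. ∎

### 3.2 The first upper bound

The next bound already determines the rank to first order. We keep track of the edge penalty because the second upper bound needs certificates in which it is small.

**Proposition 2.** *Assume (P1). Let $\kappa/2\le b\le2\kappa$, $1/\kappa\le\delta\le b$ and $0<\theta\le1$. Suppose that $A\subseteq M(I)$ and $|I|+p_{A,\theta}\le b$ on $\{0,1\}^A$. Then*
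$$b+\delta-|I|-p_{A,\theta'}\in H_t\qquad\text{for}\quad t\ge\frac{q^{|I|}n}b\Big(\ln\frac b\delta+C\Big)+\frac{2n}{\kappa^2},$$
*where $\theta'=\min\{1,\theta+C\ln^2\kappa/\kappa\}$ and $C$ depends only on $q$.*

*Proof.* Put
$$j=\lceil2\log_{1/q}\kappa\rceil,\qquad n_i=(1+n^{-1/3})q^in,\qquad t_0=\lceil n_j\rceil\le2n/\kappa^2.$$
If $|I|\ge j$, then $|A|\le t_0$ and (H1) applies. So assume $|I|<j$.

For $i<j$, let $Y_i$ be independent geometric variables on $\{1,2,\ldots\}$ with success probabilities $\rho_i=(b-i)/n_i$. Put $\phi_i(r)=\mathbb P(Y_i+\cdots+Y_{j-1}\le r)$ and $\phi_j=1$. For $i<j$ we have $\phi_i(0)=0$, $\phi_i\le\phi_{i+1}$, and
$$\phi_i(r+1)=\phi_i(r)+\rho_i\big(\phi_{i+1}(r)-\phi_i(r)\big).\tag{9}$$
Since $\rho_i/\rho_l=(1+o(1))q^{l-i}$, conditioning on $Y_{i+1},\ldots,Y_{j-1}$ gives
$$1-\phi_i(r)\le(1-\rho_i)^r\prod_{i<l<j}\frac{\rho_l}{\rho_l-\rho_i}=O(e^{-\rho_ir}).\tag{10}$$

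Say that a set $B$ has *level $i$* if $B\subseteq M(I')$ for some $i$-set $I'$, and $i+p_{B,\theta}\le b$ on $\{0,1\}^B$. Then $|B|\le n_i$, and $B\cap M(v)$ has level $i+1$ for every $v\in B$. Define
$$b_i=b-i+(j-i)\kappa^{-2},\qquad r_i=\lceil4\ln\kappa/\rho_i\rceil,\qquad\theta_j=\theta,\qquad\theta_i=\min\{1,\theta_{i+1}+2r_i/n_i\}.$$
We claim that, for all $i\le j$, all $B$ of level $i$ and all $r\ge0$,
$$b_i-\phi_i(r)\,p_{B,\theta_i}\in H_{t_0+r}.\tag{11}$$

For $i=j$ this is (H1). Suppose that it holds for $i+1$. Put $\beta=b_{i+1}+1=b_i-\kappa^{-2}$, $\vartheta_0=\theta_{i+1}$ and $\vartheta_{r+1}=\vartheta_r+2(1-\vartheta_r)/n_i$. We show by induction on $r$ that
$$g_r:=\beta-\phi_i(r)\,p_{B,\vartheta_r}\in H_{t_0+r}.$$
The case $r=0$ is trivial. For the step, write $\phi=\phi_i(r)$ and $\phi^+=\phi_{i+1}(r)$. We may assume $\phi^+>0$, since otherwise $g_{r+1}=\beta$. For $v\in B$ let
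$$g_{r,v}=g_r-\beta(\phi^+-\phi)x_v+\phi(1-\vartheta_r)\,x_v\,x(B\cap\Gamma(v)).$$
Its restriction to $x_v=0$ lies in $H_{t_0+r}$. Its restriction to $x_v=1$ is
$$\beta(1-\phi^++\phi)-\phi-\phi\,p_{B\cap M(v),\theta_{i+1}}$$
plus quadratic monomials with nonnegative coefficients. Since $1-\phi^++\phi\ge\phi/\phi^+\ge\phi$, the constant term is at least $(\phi/\phi^+)b_{i+1}$. By (11) for $i+1$, this restriction also lies in $H_{t_0+r}$. So $g_{r,v}\in H_{t_0+r+1}$ by (H2). Averaging gives
$$\frac1{n_i}\Big(\sum_{v\in B}g_{r,v}+(n_i-|B|)g_r\Big)=\beta-\phi\,p_{B,\vartheta_{r+1}}-\frac\beta{n_i}(\phi^+-\phi)\,x(B)\in H_{t_0+r+1}.$$
By (9) and $\beta/n_i\ge\rho_i$, we obtain $g_{r+1}$ from this polynomial by adding monomials of degree at most two with nonnegative coefficients. This completes the induction on $r$.

For $r\le r_i$ we have $\vartheta_r\le\theta_i$, which gives (11). For $r>r_i$, multiply $g_{r_i}$ by $\phi_i(r)/\phi_i(r_i)$. By (10) this factor is $1+O(\kappa^{-4})$, so the constant term stays below $b_i$. This proves (11).

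Finally take $i=|I|$ and $B=A$. By (10), there is an $r\le\frac{q^in}b(\ln(b/\delta)+C)$ with $1-\phi_i(r)\le\delta/(4b)$. For this $r$ we have $b_i/\phi_i(r)\le b-i+\delta$. Also $\theta_i\le\theta'$, because each $r_l/n_l$ is $O(\ln\kappa/\kappa)$. ∎

### 3.3 The second upper bound

Once the nodes of $I$ have value one, it is wasteful to spend degree on recording that their neighbours have value zero. In the Sherali–Adams hierarchy these factors can simply be dropped. In Handelman's hierarchy, dropping them creates errors that the edge penalty must absorb. We make this possible by retaining a small random fraction of them.

**Proposition 3.** *Assume (P1), and fix $m\ge2$ and $c_*>0$. Let $b\in[\kappa/2,2\kappa]$ be an integer, $c_*\le c\le2\ln\kappa$ and $A\subseteq V$. Put*
$$\vartheta=2\theta_*,\qquad t'=\lfloor(1-q)cn/b\rfloor,\qquad t=\lceil(c+1/\ln\kappa)n/b\rceil.$$
*Suppose that every stable $m$-set $I\subseteq A$ satisfies*
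$$b-m+\vartheta-p_{A\cap M(I),\vartheta}\in H_{t'}.\tag{12}$$
*Then $p_{\rm han}^{(t)}(G[A])\le b\,\Phi_{m,b}(c)+o(1)$.*

*Proof.* We work in $G[A]$, and take all sets, edges and neighbourhoods there. Let $L$ have order $t$, and put $\eta=\sum_{vw\in E}L(x_vx_w)$. We will show that
$$L(x(A))\le b\,\Phi_{m,b}(c)+o(1)(1+\eta).\tag{13}$$
Subtracting $\eta\ge0$ then proves the proposition.

*Random sets of zeros.* For disjoint $I,Z$, put $\ell(I,Z)=L(x^I(1-x)^Z)$ if $|I|+|Z|\le t$, and $\ell(I,Z)=0$ otherwise. For $\sigma\in[0,1]^A$, let $Z$ contain each $v\notin I$ independently with probability $\sigma_v$, and set
$$\langle I,\sigma\rangle=\mathbb E\,\ell(I,Z).$$
This is a polynomial in $\sigma$ with values in $[0,1]$, nonincreasing in each coordinate.

Suppose that $|I|\le m+2$ and $\sum_v\sigma_v\le t-t^{2/3}$. By Chernoff's inequality the truncation matters with probability $\exp(-\Omega(t^{1/3}))$. Hence
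$$\frac{\partial}{\partial\sigma_v}\langle I,\sigma\rangle=-\langle I\cup\{v\},\sigma\rangle\qquad(v\notin I)\tag{14}$$
up to an error of that size. We sum only polynomially many such errors, and omit them from now on.

Put $\zeta=(\ln\kappa)^{-3}$. For $0\le s\le c_{m-1}$, let $\tau=(\zeta s/b)\mathbf 1$. Let $\sigma^I$ equal $s/b$ on $M(I)$ and $\zeta s/b$ elsewhere. If $|I|=a\le m$, then (P1) gives
$$\sum_v\sigma^I_v\le\frac nb\big(q^as+O(\ln^{-2}\kappa)\big).$$
This is at most $t-t^{2/3}$ when $a<m$ and $s\le c_a$. It is at most $t-t'-t^{2/3}$ when $a=m$. In these ranges (14) applies to every vector dominated by $\sigma^I$.

For $0\le a\le m$ define
$$F_a(s)=\frac{a!}{b^a}\sum_{\substack{I\text{ stable}\\|I|=a}}\langle I,\sigma^I\rangle,\qquad
D_a(s)=\frac{a!}{b^a}\sum_{e\in E\cup\{\emptyset\}}\ \sum_{\substack{J\cap e=\emptyset\\|J|=a}}\langle J\cup e,\tau\rangle,$$
and put $D_{-1}=0$. Then $F_0(0)=1$, $F_1(0)=L(x(A))/b$ and $D_0(0)=1+\eta$.

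*The error functions.* By (14), $D_a'=-\zeta D_{a+1}$ for $a<m$. The derivative of $\sum_{a<m}(\zeta s)^aD_a/a!$ is therefore $-\zeta^ms^{m-1}D_m/(m-1)!$. Since all $D_a$ are nonnegative,
$$s^aD_a(s)=O\big(\zeta^{-m}(1+\eta)\big)\quad(a<m),\qquad\int_0^{c_{m-1}}s^{m-1}D_m(s)\,ds=O\big(\zeta^{-m}(1+\eta)\big).\tag{15}$$

*The differential inequalities.* By (14), $-F_a'=P_a+\zeta Q_a$, where
$$P_a=\frac{a!}{b^{a+1}}\sum_{\substack{I\text{ stable}\\|I|=a}}\ \sum_{v\in M(I)}\langle I\cup\{v\},\sigma^I\rangle,$$
and $Q_a$ is the same sum over the nodes $v$ that have a neighbour $w\in I$. Map each term of $Q_a$ to the pair $(e,J)=(vw,I\setminus\{w\})$. This map is at most two-to-one, and $\sigma^I\ge\tau$. Thus
$$0\le Q_a\le2ab^{-2}D_{a-1}.$$

For $a<m$, replacing $\sigma^I$ by $\sigma^{I\cup\{v\}}$ in $P_a$ gives $F_{a+1}$. Outside $I\cup\{v\}$ these two vectors differ only at nodes $w\in M(I)\cap\Gamma(v)$, and by at most $s/b$. Integrating (14) along the segment between them gives
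$$0\le F_{a+1}-P_a\le2sb^{-2}D_a.$$
So on $[0,c_a]$ we have
$$|F_a'+F_{a+1}|\le e_a:=2b^{-2}(aD_{a-1}+sD_a).$$

For $a=m$, draw $Z$ according to $\sigma^I$. In (12), set the variables of $Z$ to zero and multiply by $x^I(1-x)^Z$. Except with probability $\exp(-\Omega(t^{1/3}))$, the result lies in $H_t$. Applying $L$ and taking expectations gives
$$\Big(1-\frac sb\Big)\sum_{v\in M(I)}\langle I\cup\{v\},\sigma^I\rangle\le(b-m)\langle I,\sigma^I\rangle+\vartheta\sum_{\substack{e\in E\cup\{\emptyset\}\\ e\subseteq M(I)}}\langle I\cup e,\tau\rangle.$$
Summing over $I$ yields $(b-s)P_m\le(b-m)F_m+\vartheta D_m$. In the binomial case $h(s)=(b-m)/(b-s)$, so
$$F_m'+hF_m\ge-e_m,\qquad e_m:=2mb^{-2}D_{m-1}+2\vartheta b^{-1}D_m.$$

*Conclusion.* Apply Lemma 4. Here $\Psi=\Phi_{m,b}(c)=O(1)$ because $c\ge c_*$, and $c_{m-1}=O(\ln\kappa)$. By (15),
$$F_1(0)\le\Phi_{m,b}(c)+(\ln\kappa)^{O(1)}\,(b^{-2}+\vartheta b^{-1})(1+\eta).$$
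Multiplying by $b$ gives (13), since $\vartheta=2\kappa^{-1/2}$. ∎

### 3.4 The value of the bounds

*Proof (of Theorem 1).* By passing to subsequences, we may assume that $\kappa t/n\to c\in[0,\infty]$.

First let $0<c<\infty$. The lower bound is Proposition 1(ii). For the upper bound, fix a small $\varepsilon>0$ and put $b=\lfloor(1+\varepsilon)\kappa\rfloor$. By Lemma 3(ii), Proposition 2 applies to $M(I)$ for every stable $m$-set $I$, with $\theta=\theta_*$, with $k_0+1$ in place of $b$, and with $\delta=b-k_0-1$. It gives a certificate of order
$$\frac{n}{\kappa}\big(q^m(\ln(1/\varepsilon)+C)+o(1)\big).$$
Hence (12) holds with $A=V$ for every sufficiently large constant $m$. Since $t\ge\lceil(c+1/\ln\kappa)n/b\rceil$, Proposition 3 gives
$$p_{\rm han}^{(t)}(G)\le(1+\varepsilon+o(1))\,\kappa\,\Phi_m(c).$$
Let $m\to\infty$ and then $\varepsilon\to0$.

The case $c=\infty$ follows because the bounds are nonincreasing in $t$, are at least $\alpha(G)$, and $\Phi(c)\to1$.

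It remains to treat $c=0$. Lemma 1 and the first case show that $c\Phi(c)$ is nondecreasing. Let $\xi'$ be its limit at zero. In (4), put $s=uc$, let $m\to\infty$ and divide by $\Pi(c)$. This gives
$$\sum_{l\ge0}\frac{(-u)^l}{l!}\prod_{i<l}c\,\Phi(cq^{-i})\ge0\qquad(0\le u\le1),$$
with equality at $u=1$. For $c\le1$ each factor $c\,\Phi(cq^{-i})$ is at most $1/\Pi(1)$, and it tends to $q^i\xi'$ as $c\to0$. By dominated convergence, $f\ge0$ on $[0,\xi']$ and $f(\xi')=0$. Since $f'(z)=-f(qz)$, the function $f$ changes sign at its first positive zero. Hence $\xi'=\xi$.

Now let $t=o(n/\kappa)$. For every fixed $c>0$, Lemma 1 with $T=\lfloor cn/\kappa\rfloor$ gives $t\,p_{\rm han}^{(t)}(G)\le(c\Phi(c)+o(1))n$. Letting $c\to0$ gives the upper bound $(\xi+o(1))n/t$. The matching lower bound is Proposition 1(i). ∎

### 3.5 The Handelman rank

To obtain an exact certificate, we first remove the maximum stable sets by branching. This creates one unit of slack.

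*Proof (of Theorem 2).* The lower bounds are Proposition 1(iii). By (1), it suffices to prove the upper bounds for ${\rm rk_H}$. Write $\alpha=\alpha(G)$.

Let $\mathcal F$ be a family of nonempty sets that includes all maximum stable sets. We build a branching tree on pairs $(I,J)$, where the variables of $I$ are fixed to one and those of $J$ to zero. If some $S\in\mathcal F$ contains $I$, avoids $J$ and meets $M(I)$, we branch on a node of $S\cap M(I)$. Otherwise $(I,J)$ is a leaf. The set $I$ stays stable, and each zero answer eliminates a member of $\mathcal F$. So the depth is at most $|\mathcal F|+\alpha$.

At a leaf, put $A=M(I)\setminus J$. The restriction of $\alpha-p_G$ equals
$$\alpha-|I|-p_{A,1}\tag{16}$$
plus a polynomial of degree at most two with nonnegative coefficients. If (16) lies in $H_t$ at every leaf, with $t\ge2$, then (H2) gives ${\rm rk_H}(G)\le t+|\mathcal F|+\alpha$.

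When $A=\emptyset$, (16) is a nonnegative constant. Otherwise the stopping rule implies $|I|+\alpha(G[A])\le\alpha-1$. Proposition 2, with $b=\alpha-1$ and $\theta=\delta=1$, then places (16) in $H_t$ for some
$$t=\frac n\kappa\big(q^{|I|}\ln\kappa+O(1)\big).\tag{17}$$
Take $\mathcal F$ to be the family of maximum stable sets. Lemma 3(i) now gives the first statement.

For generic $n$, take instead
$$\mathcal F=\{S:|S|-\theta_*e(S)>\alpha-1\}.$$
By Lemma 3(ii), $|\mathcal F|=o(n/\kappa)$. At leaves with $I\ne\emptyset$, the order (17) is below $(n/\kappa)\ln\kappa$. At the remaining leaf, $A$ contains no member of $\mathcal F$. Thus $p_{A,\theta_*}\le b:=\alpha-1$ on $\{0,1\}^A$.

Fix $\varepsilon>0$ and $m\ge2$ with $2q^m<1-q$, and put $c=\ln\kappa+\varepsilon$. Proposition 2 with $\theta=\theta_*$ and $\delta=2\theta_*$ gives (12), because $\ln(b/\delta)=\frac32\ln\kappa+O(1)$. By Proposition 3 and (5), at an order $t=\frac n\kappa(\ln\kappa+\varepsilon+o(1))$ we have
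$$p_{\rm han}^{(t)}(G[A])\le\alpha-1+e^{-\varepsilon}+o(1)<\alpha .$$
So (16) lies in $H_t$ at this leaf too. As $\varepsilon$ is arbitrary, the second statement follows. ∎

## 4 Links to the Lovász–Schrijver hierarchy

Let ${\rm FR}(G)=\{x\in[0,1]^V:x_v+x_w\le1\text{ for }vw\in E\}$. For a polytope $K\subseteq[0,1]^V$, a point $x$ lies in $N(K)$ if there is a symmetric matrix $Y$ such that $Ye_0={\rm diag}(Y)=(1,x)$ and all vectors $Ye_v$, $Y(e_0-e_v)$ lie in the cone over $\{1\}\times K$. Here $e_0,e_v$ are unit vectors.

Write $N^r=N^r({\rm FR}(G))$. Let ${\rm ls}^{(r)}(G)$ be the maximum of $x(V)$ on $N^r$, and let ${\rm rk_{LS}}(G)$ be the least $r$ with ${\rm ls}^{(r)}(G)=\alpha(G)$. The polytopes $N^r$ are down-monotone. The operator $N$ commutes with restriction to faces of the cube and with coordinate flips [9]. Moreover ${\rm sa}^{(r+2)}(G)\le{\rm ls}^{(r)}(G)$; see [8, Section 4].

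**Theorem 3.** *(i) We have $\xi<1/(1-q)$. If $r\le n$ and $r/\ln n\to\infty$, then w.h.p.*
$${\rm ls}^{(r)}(G)\ge(1-o(1))\frac n{(1-q)r}.$$

*(ii) We have ${\rm rk_{LS}}(G)=\frac n\kappa(\ln\kappa+O_P(1))$. For generic $n$, w.h.p.*
$${\rm rk_{LS}}(G)-{\rm rk_H}(G)\ge(\gamma-o(1))\frac n\kappa,\qquad\gamma=\frac q{1-q}+\ln(1-q)>0.$$

The proof rests on the following lemma.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and let $r/\ln n\to\infty$. W.h.p. $\lambda\mathbf 1\in N^r$ for $\lambda=\frac{1-\varepsilon}{(1-q)r}$.*

*Proof.* For $x\in[0,1/2]^V$, obtain $x^{[v]}$ by dividing the coordinates in $\Gamma(v)$ by $1-x_v$ and setting coordinate $v$ to zero. For distinct $u,v$, take $Y_{uv}=x_ux_v$ if they are non-adjacent and $Y_{uv}=0$ otherwise. Then
$$Y(e_0-e_v)=(1-x_v)\,(1,x^{[v]}),\qquad Ye_v=x_v\,(1,e_v+x|_{M(v)}).$$
If $x^{[v]}\in N^l$, then $e_v+x|_{M(v)}\in N^l$. This follows from down-monotonicity and from flipping coordinate $v$ on the face $x_{\Gamma(v)}=0$. It therefore suffices to show that, starting from $\lambda\mathbf 1$, any $r$ operations $x\mapsto x^{[v]}$ keep all coordinates at most $1/2$.

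Repeated nodes have no effect, so consider distinct $v_1,v_2,\ldots$. Let $y_i$ be the value of $v_i$ when it is chosen, and put $\Sigma_i=y_1+\cdots+y_i$. Then
$$y_i=\lambda\prod_{j<i,\ v_j\in\Gamma(v_i)}(1-y_j)^{-1}.$$
Choose a constant $B$ with $e^{-(1-q)B}<\varepsilon$. We show by induction that $\Sigma_l\le B$ for all $l\le r$. This bounds every coordinate by $\lambda e^{2B}=o(1)$.

If $\Sigma_{l-1}\le B$, then $y_1,\ldots,y_l=O(1/r)$. We claim that
$$\sum_{i\le l}\Big|\sum_{j<i,\ v_j\in\Gamma(v_i)}y_j-(1-q)\Sigma_{i-1}\Big|=o(r).$$
To see this, replace the absolute values by signs and split $\{1,\ldots,r\}$ into $d$ nearly equal intervals. Pairs within an interval contribute $O(r/d)$. Each of the remaining rectangles contributes $o(r)$ by (P2). Now let $d\to\infty$.

It follows that $y_i=\lambda e^{(1-q)\Sigma_{i-1}}(1+\delta_i)$ with $\sum_{i\le l}|\delta_i|=o(r)$. Consequently
$$1-e^{-(1-q)\Sigma_l}\le\sum_{i\le l}(1-q)y_ie^{-(1-q)\Sigma_{i-1}}\le1-\varepsilon+o(1),$$
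and so $\Sigma_l\le B$. ∎

*Proof (of Theorem 3).* (i) The bound on ${\rm ls}^{(r)}$ is Lemma 5. On $[0,\xi)$, put $g(z)=-f'(z)/f(z)=f(qz)/f(z)$. Then $g(z)=\exp\int_{qz}^zg$, so the Taylor coefficients of $g$ are positive by induction. By Pringsheim's theorem the series converges on $[0,\xi)$, and hence $g$ is strictly increasing there. For $z>0$,
$$g'(z)=g(z)\big(g(z)-qg(qz)\big)>(1-q)g(z)^2 .$$
Thus $(1-q)\xi<\int_0^\xi g'/g^2\le1$.

(ii) The lower bound in the first statement follows from Theorem 2. For the upper bound, repeat the proof of Proposition 2 with $\theta=1$, followed by the first part of the proof of Theorem 2. Delete all quadratic terms, and replace $H_t$ by the cone of affine functions nonnegative on $N^t$. Three facts justify these steps:

- an inequality valid on both faces $x_v=0$ and $x_v=1$ of $K$ is valid on $N(K)$;
- on ${\rm FR}(G)$, the equation $x_v=1$ forces $x_{\Gamma(v)}=0$;
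- an inequality in $t$ variables that holds for all stable sets is valid on $N^t$.

Now let $n$ be generic, and take $k=k_0-1$ and $\nu$ as in (P4). Fix a small $\varepsilon>0$ and put
$$\pi=\frac{1+\varepsilon}\kappa,\qquad t=\Big\lfloor\frac n\kappa\ln\frac{1-q}\pi\Big\rfloor,\qquad r=\Big\lfloor\frac{(1-\varepsilon)qn}{(1-q)\kappa}\Big\rfloor .$$
Define $\Lambda$ by (8) with this $\pi$, on all functions on $\{0,1\}^V$. For disjoint $I,J$ let
$$y^{I,J}=\Lambda\big(x^I(1-x)^J\,(1,x)\big).$$
We claim that $y^{I,J}$ lies in the cone over $N^r$ whenever $|I|+|J|\le t$.

If $I\ne\emptyset$, it is a nonnegative combination of vectors $(1,\chi^S)$ with $S$ stable. Let $I=\emptyset$. By (7), the first coordinate is at least $(q-o(1))\,\nu(S\cap J=\emptyset)$, which is $\Omega(1/\kappa)$. Normalize the vector to $(1,y)$. Summing the estimate of (P4) over $l=1,\ldots,k$ gives
$$y(B)\le\lambda_0|B|+o(1)\quad\text{for all }B\subseteq V,\qquad\text{where }\lambda_0=(1+o(1))\frac{\kappa}{qn}.$$
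Take $B=\{v:y_v>\lambda_0\}$. This shows that $y\le\lambda_0\mathbf 1+z$ with $z\ge0$ and $z(V)=o(1)$. The vector $\lambda_0\mathbf 1+z$ is a convex combination of unit vectors and $\frac{\lambda_0}{1-z(V)}\mathbf 1$. The latter lies in $N^r$ by Lemma 5, so the claim follows by down-monotonicity.

Now use the symmetric matrices $\Lambda\big(x^I(1-x)^J(1,x)(1,x)^{\mathsf T}\big)$ in the definition of $N$. By induction on $l$, the vector $y^{I,J}$ lies in the cone over $N^{r+l}$ whenever $|I|+|J|\le t-l$. Taking $l=t$ gives
$${\rm ls}^{(r+t)}(G)\ge\frac k{1-\pi}>k+1=\alpha(G).$$
Since $r+t=\frac n\kappa(\ln\kappa+\gamma-O(\varepsilon))$, Theorem 2 completes the proof. ∎

## 5 Concluding remarks

For $q=1/2$, the normalized bound $t\,p_{\rm han}^{(t)}(G)/n$ is asymptotically $1$ for $t\le(2-\varepsilon)\log_2n$. It is asymptotically $1.488\ldots$ for $\log n\ll t\ll n/\log n$, and then grows like $c\Phi(c)$ with $c=\kappa t/n$. The hierarchy becomes exact when this quantity is about $\ln\ln n$.

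Three points remain open. We have not determined the transition between the two constants in the range $t=\Theta(\log n)$, where (P2) fails. We have not identified the $O_P(1)$ term of Theorem 2 for non-generic $n$. Finally, the constants $1/(1-q)$ and $\gamma$ in Theorem 3 are proved only as lower bounds.
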